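\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nP}[1]{\Vert #1\Vert_{\mathbb{P}}}

\title{Long-horizon prediction of long memory processes\\ on the same realisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoregression of order $k$ is fitted by least squares to $n$ observations of a Gaussian process with memory parameter $d\in(0,1/2)$. It is then iterated to forecast the same realisation $h$ steps ahead. We ask which order should be used when $h$ grows with $n$. When $h/k$ has a non-integer limit and $m$ is the next integer, we show that the cost of estimation is the variance of the process times $((mk-h)/n)^m$. We also find the scaling limit of the error due to the finite order. The answer is an infinite sequence of transitions: if $h=n^a$ with $\frac{p}{p+1-2d}<a<\frac{p+1}{p+2-2d}$ for an integer $p\ge1$, then the best order is equivalent to $h/p$. It recovers a positive fraction of the predictable variance, which depends only on $d$ and $p$ and decreases strictly with $p$. We conclude with a central limit theorem.
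\end{abstract}

\section{Introduction}

Let $(X_t)_{t\in\mathbb Z}$ be a centred stationary Gaussian process with long memory and autocovariance $\sigma$. The part of $X_{n+h}$ that can be predicted at time $n$ has a variance of order $h^{2d-1}$, so distant forecasts remain useful. The usual way to produce them from $(X_1,\dots,X_n)$ is to iterate a fitted autoregression. Its order should be large in order to capture the memory. But the cost of estimation must stay below a gain which itself tends to zero.

Godet \cite{G} studied the one-step least-squares predictor under long memory when the coefficients are estimated on the realisation being forecast. Extending the short memory result of Ing and Wei \cite{IW}, she wrote its excess error as a goodness-of-fit term plus a complexity term $k/n$, for $k^4=o(n^{1-2d-\delta})$. Further bounds on the fitted coefficients are given in \cite{ICG}. Multistep prediction with estimated parameters has mostly been studied at a fixed horizon: see \cite{LR,B} for autoregressions of increasing order, \cite{I} for finite order, and \cite{CHI} for parametric long memory models. Growing horizons appear in \cite{G0} with known coefficients, and in \cite{P} for a fixed order near a unit root. We know of no expression for the error when $h$, $k$ and $n$ grow together.

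In that regime the complexity term is no longer $k/n$. The term of degree $j$ in the estimation error has variance of order $(k/n)^j$, but it hardly affects horizons beyond $jk$. Taking $k$ just below $h/p$ therefore removes the first $p$ terms. Comparing the next term with $h^{2d-1}$ gives the transitions described in the abstract.

Section \ref{sbias} treats the predictor with known coefficients. Section \ref{smom} gives moment bounds, valid for orders up to $n^{1-\delta}$. Section \ref{smse} contains the mean-squared error and the optimal order, and Section \ref{sclt} the central limit theorem.

\paragraph{Definition of the predictor}
Let $-\sum_{j=1}^ka_{j,k}X_{t+1-j}$ be the projection of $X_{t+1}$ on the $k$ preceding values. Its error is $\e_{t+1,k}$, with variance $\sigma_k^2$. Put $A_k(z)=1+\sum_{j=1}^ka_{j,k}z^j$. The iterated predictor is defined by $\widetilde X_t(k)=X_t$ for $t\le n$ and
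\begin{equation}\label{iter}
\widetilde X_{t}(k)=-\sum_{j=1}^ka_{j,k}\widetilde X_{t-j}(k),\qquad t>n.
\end{equation}
The Wiener--Kolmogorov predictor is $\widetilde X_{n+h}=\E(X_{n+h}\mid\cF_n)$, where $\cF_n$ is generated by $(X_t)_{t\le n}$. We write $V=V(h)$ for its variance.

\paragraph{Estimation of the coefficients}
We use the estimator of \cite{G}. The maximal order $K_n$ satisfies $K_n\le n^{1-\delta}$ for a fixed $\delta>0$. With $N=n-K_n+1$ and $\mathbf X_t=(X_t,\dots,X_{t-k+1})'$, set for $k\le K_n$
\[
(\widehat a_{1,k},\dots,\widehat a_{k,k})'=-\Big(\sum_{t=K_n}^{n}\mathbf X_t\mathbf X_t'\Big)^{-1}\sum_{t=K_n}^{n-1}\mathbf X_tX_{t+1}.
\]
The forecast $\widehat X_{n+h}(k)$ is obtained by running \eqref{iter} with these coefficients and truncating the final value to $[-n,n]$. The truncation only guards against rare explosive fits. It acts with probability smaller than any power of $n$. We study
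\[
R_n(h,k)=\E\big(\widetilde X_{n+h}-\widehat X_{n+h}(k)\big)^2 .
\]
The total mean-squared error is $\sigma(0)-V+R_n(h,k)$. Hence $1-R_n(h,k)/V$ is the fraction of the predictable variance that the forecast recovers.

Throughout the paper we assume the following, for some $d\in(0,1/2)$ and $\kappa>0$.
\begin{itemize}
\item[H.1] The process has the Wold representation $X_t=\sum_{j\ge0}b_j\e_{t-j}$, with $b_0=1$ and standard Gaussian innovations. Moreover $b_j\sim\kappa j^{d-1}/\Gamma(d)$ and $b_{j+1}-b_j=O(j^{d-2})$.
\item[H.2] The partial autocorrelations $\alpha_k=-a_{k,k}$ satisfy $\alpha_k=d/k+O(k^{-2})$.
\end{itemize}
The unit variance is only a normalisation. These assumptions ask for more regularity than those of \cite{G}, but they hold for all causal and invertible Gaussian FARIMA processes; see \cite{IKP} for H.2. For fractional noise, $\alpha_k=d/(k-d)$ \cite{H}. By H.1,
\begin{equation}\label{V}
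V(h)=\sum_{j\ge h}b_j^2\sim\frac{\kappa^2h^{2d-1}}{(1-2d)\Gamma(d)^2}.
\end{equation}

\paragraph{Notation}
Put $B(z)=\sum_jb_jz^j$, $B_k=1/A_k=\sum_jb_{j,k}z^j$ and $H_k=A_kB$. Power series are viewed as functions of $z=e^{i\lambda}$, and $|\lambda|$ is the distance to $2\pi\mathbb Z$. Integrals on the circle, the norms $\Vert\cdot\Vert_p$ and the product $\langle\cdot,\cdot\rangle$ refer to $\mathrm d\lambda/2\pi$. The norm of $L^2(\PP)$ is $\nP{\cdot}$ and the Euclidean norm is $|\cdot|$.

The operator $P_r$ keeps the Fourier coefficients of index $0,\dots,r-1$. We set $Q_r=\mathrm{Id}-P_r$ and $Q=Q_h$. These operators have norm $O(\log 2r)$ on $L^1$ and on $L^\infty$. The letters $C,c$ denote positive constants that may change from line to line. The estimates on $A_k$ that we need are collected in Lemmas \ref{pol} and \ref{dual} of the appendix.

\section{The error due to the finite order}\label{sbias}

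Let $\cS=\cS(h,k)=\widetilde X_{n+h}-\widetilde X_{n+h}(k)$. To describe its variance, put
\[
\Phi(y)=\frac{\Gamma(1-d)}{\Gamma(1-2d)}\,{}_1F_1(-d;1-2d;-y),\qquad b(t)=\frac{t_+^{d-1}}{\Gamma(d)} .
\]
Define $u$ by requiring that $b-u$ has Fourier transform $(i\omega)^{-d}-1/\Phi(i\omega)$. The proof below shows that this function is in $L^2(\R)$. Set
\[
\Psi(\tau)=(1-2d)\Gamma(d)^2\tau^{1-2d}\int_\R\Big|\frac{\Phi(i\omega)}{(i\omega)^{d}}\int_0^\tau u(t)e^{-i\omega t}\dd t-\int_0^\tau b(t)e^{-i\omega t}\dd t\Big|^2\frac{\dd\omega}{2\pi}.
\]
This function depends on the process only through $d$.

\begin{thm}\label{th1}
If $h\to\infty$ and $h/k\to\tau\in[0,\infty)$, then $\E\cS(h,k)^2/V(h)\to\Psi(\tau)$. The function $\Psi$ is continuous and strictly increasing, with $\Psi(0)=0$ and $\Psi(\infty)=1$.
\end{thm}

For $h>1$ the iterated predictor is not a projection, so it is not automatic that more lags improve it. We need the following lemma, proved in the appendix.

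\begin{lm}\label{mono}
For fractional noise, every $h\ge1$ and all $0\le k<k'$,
\[
\E\cS(h,k)^2-\E\cS(h,k')^2\ge\E\big(\widetilde X_{n+h}(k')-\widetilde X_{n+h}(k)\big)^2.
\]
If $h\to\infty$, $h/k\to\tau$ and $h/k'\to\tau'$ with $0<\tau'<\tau<\infty$, the right-hand side is eventually at least $cV(h)$.
\end{lm}

\begin{proof}[Proof of Theorem \ref{th1}]
Solving \eqref{iter} gives $\widetilde X_{n+h}(k)=\sum_{j<k}v_jX_{n-j}$, where
\begin{equation}\label{fpol}
\sum_{j<k}v_jz^{h+j}=1-A_kP_hB_k=A_kQB_k .
\end{equation}
Thus $\cS=\sum_{j\ge0}c_j\e_{n-j}$, with
\begin{equation}\label{c}
S(z):=\sum_{j\ge0}c_jz^{h+j}=QB-H_kQB_k=(H_k-1)P_hB_k-P_h(B-B_k).
\end{equation}

For a series $g=\sum g_jz^j$ let $g^{[k]}(\omega)=k^{-d}g(e^{-i\omega/k})\mathbf 1_{|\omega|\le\pi k}$. The step function $t\mapsto k^{1-d}g_{\lfloor kt\rfloor}$ has a Fourier transform with the same $L^2$ norm as $g^{[k]}$. The two differ by a factor which tends to $1$ locally uniformly. So $L^2$ convergence of $g^{[k]}$ is equivalent to that of the step function.

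By Lemma \ref{pol} and dominated convergence, we have in $L^2(\R)$
\[
(B-B_k)^{[k]}\to\kappa\Big(\frac1{(i\omega)^{d}}-\frac1{\Phi(i\omega)}\Big),\qquad
\big(H_k(e^{-i\omega/k})-1\big)\mathbf 1_{|\omega|\le\pi k}\to\frac{\Phi(i\omega)}{(i\omega)^d}-1 .
\]
The step function of $P_h(B-B_k)$ therefore tends to $\kappa(b-u)\mathbf 1_{[0,\tau]}$ in $L^2$. By H.1, that of $P_hB_k$ tends to $\kappa u\mathbf 1_{[0,\tau]}$ in $L^1$. Hence $(P_hB_k)^{[k]}$ converges pointwise and boundedly. The last form of \eqref{c} shows that $S^{[k]}$ converges in $L^2$ to $\kappa$ times the function inside the modulus defining $\Psi$. With \eqref{V}, this gives the limit. The same decomposition shows that $\Psi$ is continuous.

Since $\Psi$ depends only on $d$, Lemma \ref{mono} shows that it is strictly increasing. The case $k=0$ of that lemma gives $\Psi\le1$. Finally, H.1 implies that $(\sigma(h+j)\mathbf 1_{0\le j<k})_j$ has total variation $O(h^{2d-1})$. By Lemma \ref{dual}, the projection of $X_{n+h}$ on the last $k$ observations has variance $O(k^{1-2d}h^{4d-2})$. Hence, for large $h$,
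\begin{equation}\label{far}
\E\cS(h,k)^2\ge V(h)\big(1-C(k/h)^{1-2d}\big),
\end{equation}
and $\Psi(\infty)=1$.
\end{proof}

\section{Moment bounds}\label{smom}

Iteration raises the estimation error to powers, so we must control this error frequency by frequency.

Let $\varphi_j(z)=z^jA_j(1/z)/\sigma_j$. Let $x_t\in\R^k$ be the vector obtained by applying the filters $\varphi_0,\dots,\varphi_{k-1}$ to $X_t$, with $z$ acting as the backward shift. It is a standard Gaussian vector with the same span as $\mathbf X_t$. We use two classical facts, the Bernstein--Szeg\H o and Christoffel--Darboux formulas \cite[Sections 1.7 and 2.2]{S}. The functions $e_j=\sigma_k\varphi_j/A_k$, $j<k$, are orthonormal on the circle, and
\begin{equation}\label{CD}
\cK(\lambda,\mu):=\sum_{j<k}e_j(\lambda)\overline{e_j(\mu)}=\frac{1-\Theta(\lambda)\overline{\Theta(\mu)}}{1-e^{i(\lambda-\mu)}},\qquad \Theta=z^k\overline{A_k}/A_k .
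\end{equation}
We identify a vector $v\in\R^k$ with the function $v(\lambda)=\sum_jv_je_j(\lambda)$, so that $|v|=\Vert v\Vert_2$. Put
\[
\Delta(\lambda)=\min(k,1/|\lambda|),\quad w(\lambda)=1+(k|\lambda|)^{-2d},\quad s=(k/N)^{1/2},\quad\eta=(k/N)^{1/2-d}.
\]
Then $s\le\eta\le n^{-c}$ for large $n$. Lemma \ref{pol} gives $\cK(\lambda,\lambda)\le Ck$ and $|H_k|^2\le Cw$. With \eqref{CD}, we get $|\cK(\lambda,\mu)|\le C\Delta(\lambda-\mu)$.

We borrow the notation of \cite{EKY}: $Z\prec a$ means that $\PP(|Z|>n^\zeta a)\le n^{-D}$ for all $\zeta,D>0$ and all large $n$, uniformly in the parameters. A \emph{polynomial} is a random element of a sum of Wiener chaoses of $(\e_t)$ of bounded order, with norm at most $n^C$. We refer to \cite{NP} for chaoses, hypercontractivity and the Gaussian Poincar\'e inequality $\operatorname{Var}Z\le\E|\nabla Z|^2$.

By hypercontractivity, a polynomial satisfies $Z\prec\nP Z$. Conversely, if $Z\prec a$, $a\ge n^{-C}$ and $\E|Z|^4\le n^C$, then $\nP Z\prec a$. The random functions below have derivatives $\prec n^C$ in the frequencies. A union bound over a grid therefore makes pointwise bounds uniform. For example, $\Vert x_t\Vert_\infty\prec\sqrt k$.

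Let $\nabla_\xi$ be the derivative with respect to $(\e_t)$ in the direction $\xi\in\ell^2$. For a random function $g$ which is an even polynomial, we write
\begin{align*}
g\in\cR(a)&\quad\text{if}\quad\Vert g\Vert_\infty\prec a\ \text{ and }\ \sup_{|\xi|\le1}\Vert\nabla_\xi g\Vert_2\prec a/\sqrt k,\\
g\in\cW(a)&\quad\text{if}\quad\Vert g\Vert_2\prec a\ \text{ and }\ \sup_{|\xi|\le1}\Vert\nabla_\xi g\Vert_1\prec a/\sqrt k.
\end{align*}
For an interval of integers $I$, set
\[
G_I=\frac1N\sum_{t\in I}(x_tx_t'-\mathrm{Id}),\quad U_I=\frac1N\sum_{t\in I}x_t\e_{t+1},\quad U^\ast_I=\frac1N\sum_{t\in I}x_t(\e_{t+1,k}-\e_{t+1}).
\]

\begin{lm}\label{mom}
Let $I$ have length $\ell\in[k,N]$, and put $\eta_I=\eta\sqrt{\ell/N}$.
\begin{itemize}
\item[(i)] For $p=1,2,\infty$, the operator norm of $G_I$ for $\Vert\cdot\Vert_p$ is $\prec\eta_I$.
\item[(ii)] $\Vert U_I^\ast\Vert_1\prec\eta/k$ and $\Vert U^\ast_I\Vert_\infty\prec\eta$.
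\item[(iii)] $U_I\in\cR(s\sqrt{\ell/N})$. If a random vector $g$ is in $\cR(a)$, then $G_Ig\in\cR(\eta_Ia)$.
\end{itemize}
\end{lm}

\begin{proof}
Splitting the integrals at $|\mu|=1/k$ and at $|\mu|=1/\ell$ respectively gives
\begin{equation}\label{int}
\int\Delta(\lambda-\mu)^2w(\mu)\le Ck,\qquad
\int\Big|\sum_{t\in I}y_te^{it\mu}\Big|^2w(\mu)\le C(\ell/k)^{2d}|y|^2 .
\end{equation}
Let $(Y_t)$ and $(Z_t)$ be complex linear filters of $(\e_t)$, with spectral densities at most $C\Delta(\cdot-\lambda)^2w$ and $C\Delta(\cdot-\mu)^2w$. We claim that
\begin{equation}\label{bil}
\Big\Vert\sum_{t\in I}(Y_t\overline{Z_t}-\E Y_t\overline{Z_t})\Big\Vert_\PP\le C\Delta(\lambda-\mu)\sqrt{k\ell}\,(\ell/k)^d .
\end{equation}
A centred Gaussian bilinear form has norm at most twice that of its decoupled version. So, with $D(\nu)=|\sum_{t\in I}e^{it\nu}|$, the square of the left-hand side is at most
\[
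C\iint\Delta(\lambda-\nu)^2D(\nu-\nu')^2\Delta(\nu'-\mu)^2w(\nu)w(\nu').
\]
At each point, one of $\Delta(\lambda-\nu)$, $D(\nu-\nu')$, $\Delta(\nu'-\mu)$ is at most $C\Delta(\lambda-\mu)$. We take out that factor and integrate the other two by \eqref{int}. This proves \eqref{bil}. The same argument with two factors gives
\begin{equation}\label{lin}
\Big\Vert\sum_{t\in I}e^{-it\mu}Y_t\Big\Vert_\PP\le C\Delta(\lambda-\mu)\sqrt\ell\,(\ell/k)^d .
\end{equation}

The sequence $x_t(\lambda)$ has spectral density $|\cK(\lambda,\cdot)H_k|^2/\sigma_k^2$, so these bounds apply to it. The matrix $G_I$ acts as an integral operator, whose kernel is the centred version of $N^{-1}\sum_Ix_t(\lambda)\overline{x_t(\mu)}$. Since $\int\Delta\le C\log2k$, \eqref{bil} and Schur's test give (i). They also show that the spectral norm of $\sum_Ix_tx_t'$ is $\prec\ell$.

The variable $\e_{t+1,k}-\e_{t+1}$ is orthogonal to $x_t$. Its spectral density is $|H_k-1|^2\le Ck^{-2}\Delta^2w$. Thus $U_I^\ast(\lambda)\prec\eta\Delta(\lambda)/k$, which gives (ii).

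For (iii), first $\E|U_I(\lambda)|^2=\ell\cK(\lambda,\lambda)/N^2\le Cs^2\ell/N$. Uniformly over unit vectors $v$,
\[
\Big|\nabla\sum_I(v'x_t)\e_{t+1}\Big|\le\Big(\sum_I(v'x_t)^2\Big)^{1/2}+\sup_\mu\Big|\sum_I\e_{t+1}e^{it\mu}\Big|\prec\sqrt\ell,
\]
because the spectral measure of $v'x_t$ has mass one. This proves the first assertion.

For the second, (i) controls $G_Ig$ and $G_I\nabla_\xi g$. It remains to differentiate $G_I$ with $g$ held fixed. The spectral density of $g'x_t$ is at most $C\Vert g\Vert_\infty^2w$. By \eqref{int} and \eqref{lin},
\begin{align*}
\Big|\sum_I(v'x_t)\nabla(g'x_t)\Big|&\le C\Vert g\Vert_\infty(\ell/k)^d\Big(\sum_I(v'x_t)^2\Big)^{1/2}\prec a\sqrt\ell\,(\ell/k)^d,\\
\Big|\sum_I(g'x_t)\nabla(v'x_t)\Big|&\le\Vert g\Vert_\infty\sup_\mu\Big\Vert\sum_Ie^{-it\mu}x_t\Big\Vert_1\prec a\sqrt\ell\,(\ell/k)^d .
\end{align*}
After division by $N$, this bound is at most $a\eta_I/\sqrt k$.
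\end{proof}

The next lemma deals with the dependence between the estimated coefficients and the last observations. Define
\[
T(W)=\sigma_k\langle W,z^hx_n\rangle .
\]
The Cauchy--Schwarz inequality would lose a factor $\sqrt k$ here.

\begin{lm}\label{poinc}
Let $h\le n$. Then $B_k\in\cW(1)$, $\cR(a)\cdot\cW(a')\subset\cW(aa')$ and $Q\,\cW(a)\subset\cW(a)$. If $W\in\cW(a)$ with $a\ge n^{-C}$, then $\nP{T(W)}\prec a$.
\end{lm}

\begin{proof}
The first statements follow from the product rule, H\"older's inequality and the bounds on $Q$. The variable $T(W)$ is odd in $(\e_t)$, so it is centred. For $|\xi|\le1$ we have $|\nabla_\xi x_n|\le1$, and hence
\[
|\nabla_\xi T(W)|\le C\Vert\nabla_\xi W\Vert_1\Vert x_n\Vert_\infty+C\Vert W\Vert_2\prec a .
\]
The Poincar\'e inequality concludes the proof.
\end{proof}

\section{The mean-squared error of the iterated least-squares predictor}\label{smse}

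\begin{thm}\label{th2}
Let $n\to\infty$, $h\to\infty$, $k\le K_n$ and $h/k\to\tau\in[0,\infty)$.
\begin{itemize}
\item[(i)] If $\tau$ is not a positive integer and $m=\lfloor\tau\rfloor+1$, then
\[
R_n(h,k)=\big(\Psi(\tau)+o(1)\big)V(h)+\big(\sigma(0)+o(1)\big)\Big(\frac{mk-h}{n}\Big)^m .
\]
\item[(ii)] If $\tau=m$ is a positive integer, then $R_n(h,k)\ge c(k/n)^{m+1}-o(V)$. Moreover, for every $\zeta>0$ and large $n$,
\[
\sqrt{R_n(h,k)}\ge\big(\sqrt{\Psi(m)}-o(1)\big)\sqrt V-n^\zeta(k/n)^{(m+1)/2}.
\]
\end{itemize}
\end{thm}

\paragraph{Remark}
For $\tau=0$ the complexity term is $\sigma(0)k/n$. This is the limit, as $h\to\infty$, of the fixed-horizon term $(k/n)\sum_{j<h}b_j^2$ of \cite{LR}. When $m\ge2$, the complexity term cannot be seen by linearising the forecast in the coefficients.

\medskip
We use two lemmas. With a vector $v\in\R^k$ we associate the function $\rho_v=zv(\lambda)/\sigma_k$. Note that $A_k\rho_v$ is a polynomial in $z$ of degree at most $k$. The first lemma says that $B_k\rho_v^j$ has little weight beyond the index $jk$.

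\begin{lm}\label{reach}
Fix $j\ge0$ and $\vartheta\in(0,1)$. If $(j+\vartheta)k\le r\le n$, then for all $v\in\R^k$,
\[
\Vert Q_r[B_k\rho_v^j]\Vert_1\le Ck^{d-1}(\log n)^2\Vert\rho_v\Vert_\infty^j .
\]
\end{lm}

\begin{proof}
Let $q=\lceil\vartheta k/(j+1)\rceil$ and $P=P_qB$. By Lemma \ref{pol}, $|P|\le C|B_k|$ and $\Vert B_k-P\Vert_1\le Ck^{d-1}\log n$. The polynomial $(A_k\rho_v)^jP^{j+1}$ has degree less than $r$, so $Q_r$ annihilates it. It differs from $B_k\rho_v^j$ by at most $C|\rho_v|^j|B_k-P|$.
\end{proof}

The second lemma locates the weight below $jk$. Put $M=\lceil k\log n\rceil$ and $I^\circ=[K_n,n-M-1]$, and let
\[
U^\circ=U_{I^\circ},\qquad G^\circ=G_{I^\circ},\qquad\rho_0=\rho_{U^\circ}.
\]
These are $\cF_{n-M}$-measurable. Let $\Pi_r$ be the projection on the chaos of order $r$.

\begin{lm}\label{energy}
Fix $j\ge1$, let $k\to\infty$, and write $B_k\rho_0^j=\sum_ig_iz^i$. Let $\xi_1,\dots,\xi_j$ be independent and uniform on $[0,1]$. For every interval $\mathcal A\subset\R$,
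\[
s^{-2j}\sum_{i/k\in\mathcal A}g_i^2\longrightarrow\sigma(0)\,j!\;\PP(\xi_1+\dots+\xi_j\in\mathcal A)\quad\text{in }L^1(\PP).
\]
Moreover $\sum_i\nP{g_i-\Pi_{2j}g_i}^2=o(s^{2j})$.
\end{lm}

\begin{proof}
This is proved in the appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
In both cases $m=\max(1,\lceil\tau\rceil)$, $k\to\infty$ and $k^{2d-1}\le CV$. We first expand the forecast, then remove the last $M$ observations from the coefficients, and then compute the second moment. Integer values of $\tau$ need a fourth step.

\paragraph{First step}
In the basis $x_t$, the estimation error of the one-step coefficients is
\[
\beta=(\mathrm{Id}+G)^{-1}(U+U^\ast),
\]
where $G=G_{[K_n,n]}$, $U^\ast=U^\ast_{[K_n,n-1]}$ and
\[
U=U_{[K_n,n-1]}-N^{-1}x_n\widetilde X_{n+1}(k).
\]
The last term comes from the row $t=n$ of the empirical covariance matrix. Its sup norm and its derivative are $\prec\sqrt k/N$, so it belongs to $\cR(s^2)$. Lemma \ref{mom} gives $\Vert\beta\Vert_\infty\prec\eta$.

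The fitted polynomial is $\widehat A=A_k(1-\rho_\beta)$. When $\Vert\rho_\beta\Vert_\infty\le1/2$, formula \eqref{fpol} for $\widehat A$ shows that the untruncated forecast equals
\begin{equation}\label{exact}
T\Big((1-\rho_\beta)\,Q\Big[\frac{B_k}{1-\rho_\beta}\Big]\Big)=\widetilde X_{n+h}(k)+\sum_{j\ge1}T(W_j(\beta)),
\end{equation}
where
\[
W_j(v)=Q[B_k\rho_v^j]-\rho_vQ[B_k\rho_v^{j-1}].
\]
The quantity \eqref{exact} is $\prec\sqrt k$. So it equals $\widehat X_{n+h}(k)$ outside an event of probability smaller than any power of $n$. Because of the truncation, that event does not affect our second moments.

The same computation, with $\beta$ replaced by $tv$ for small $t$, shows that $z^{-h}\sum_jt^jW_j(v)$ lies in the real span of $e_0,\dots,e_{k-1}$. Hence each $z^{-h}W_j(v)$ is a vector of $\R^k$.

Call a random function $W$ \emph{negligible} if $\Vert W\Vert_1\prec\eta k^{d-1}$ and $\Vert W\Vert_\infty\prec\eta k^d$. In that case
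\[
\Vert W\Vert_2+|T(W)|\prec\eta k^{d-1/2}\le C\eta\sqrt V .
\]
Recall that $|B_k|\le Ck^d$. By Lemma \ref{reach}, $W_j(\beta)$ is negligible for $1\le j<m$. Fix $J>m$ such that $\eta^J\le n^{-4}$. Then $\sum_{j>J}W_j(\beta)$ is negligible too.

\paragraph{Second step}
Let
\[
\beta_1=\sum_{i=0}^J(-G)^iU,\qquad\beta^\circ=\sum_{i=0}^J(-G^\circ)^iU^\circ,\qquad W^\circ=\sum_{j=m}^JW_j(\beta^\circ).
\]
By Lemma \ref{mom}(i) and (ii), $\Vert\beta-\beta_1\Vert_1\prec\eta/k$ and $\Vert\beta-\beta_1\Vert_\infty\prec\eta$. So $W_j(\beta)-W_j(\beta_1)$ is negligible for $j\le J$. Since $\sqrt{M/N}\prec s$, Lemma \ref{mom}(iii) gives
\begin{gather*}
U^\circ\in\cR(s),\qquad U-U^\circ\in\cR(s^2),\\
\beta^\circ-U^\circ\in\cR(\eta s),\qquad(\beta_1-\beta^\circ)-(U-U^\circ)\in\cR(\eta s^2).
\end{gather*}
The map $W_j$ is the diagonal of a $j$-linear map. By Lemma \ref{poinc}, that map sends $\cR(a_1)\times\dots\times\cR(a_j)$ into $\cW(a_1\cdots a_j)$. Put $W'=W_m(U)-W_m(U^\circ)$. Changing one argument at a time and using $s\le\eta$, we obtain
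\begin{gather*}
W'\in\cW(s^{m+1}),\qquad W^\circ-W_m(U^\circ)\in\cW(\eta s^m),\\
\sum_{j=m}^JW_j(\beta_1)-W^\circ-W'\in\cW(\eta s^{m+1}).
\end{gather*}
Lemma \ref{poinc} and $\eta\le n^{-c}$ now yield
\begin{equation}\label{dec}
\widetilde X_{n+h}-\widehat X_{n+h}(k)=\cS-T(W^\circ)-T(W')+r_n,
\end{equation}
with $\nP{T(W')}\prec s^{m+1}$ and $\nP{r_n}=o(\sqrt V+s^{m+1})$.

\paragraph{Third step}
We have $T(W^\circ)=g'x_n$, where the vector $g=\sigma_kz^{-h}W^\circ$ is $\cF_{n-M}$-measurable. Define $(\gamma_j)$ by $\sum_j\gamma_jz^{h+j}=H_kW^\circ$. Then $\sum_j\gamma_j^2=|g|^2$ and
\begin{equation}\label{cond}
T(W^\circ)=\sum_{j<M}\gamma_j\e_{n-j}+g'\,\E(x_n\mid\cF_{n-M}).
\end{equation}
For $j\ge2k$, the sequence $(b_{j-i}\mathbf 1_{0\le i<k})_i$ has total variation $O(j^{d-1})$. Lemma \ref{dual} gives $|\E x_n\e_{n-j}|^2\le Ck^{1-2d}j^{2d-2}$. Therefore
\begin{equation}\label{past}
\E|\E(x_n\mid\cF_{n-M})|^2\le C(k/M)^{1-2d}\to0 .
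\end{equation}
It follows that $\sum_{j\ge M}\gamma_j^2=o(1)|g|^2$. By hypercontractivity, the last term of \eqref{cond} has second moment $o(\E|g|^2)$.

Next, $\Vert W^\circ\Vert_\infty\prec sk^d$, and so
\begin{equation}\label{HW}
\Vert(H_k-1)W^\circ\Vert_2\prec sk^{d-1/2}.
\end{equation}
If $\tau>0$, then \eqref{c} and Lemmas \ref{reach} and \ref{pol} give
\[
\Vert S\Vert_1\le\Vert QB\Vert_1+\Vert QB_k\Vert_1+\Vert H_k-1\Vert_2\Vert QB_k\Vert_2\prec k^{d-1}.
\]
Hence
\begin{equation}\label{cross}
\sum_jc_j\gamma_j=\langle S,H_kW^\circ\rangle\prec sV .
\end{equation}
If $\tau=0$, then $\E\cS^2=o(V)$, and the Cauchy--Schwarz inequality is enough for this cross term. In both cases, since $\sigma_k\to1$,
\begin{equation}\label{pyth}
\nP{\cS-T(W^\circ)}^2=(\Psi(\tau)+o(1))V+(1+o(1))\E\Vert W^\circ\Vert_2^2 .
\end{equation}
With \eqref{dec}, this proves the second inequality of (ii).

We turn to (i). If $\tau>0$, the function $\rho_0Q[B_k\rho_0^{m-1}]$ is negligible by Lemma \ref{reach}. If $\tau=0$, its $L^2$ norm is at most $\Vert\rho_0\Vert_\infty\Vert QB_k\Vert_2\prec s\sqrt V$. Thus
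\begin{equation}\label{main}
\Vert W^\circ-Q[B_k\rho_0^m]\Vert_2\prec\eta(s^m+\sqrt V).
\end{equation}
For $\tau\in[m-1,m]$ we have $m!\,\PP(\xi_1+\dots+\xi_m\ge\tau)=(m-\tau)^m$. So Lemma \ref{energy} gives
\begin{equation}\label{IH}
s^{-2m}\Vert Q[B_k\rho_0^m]\Vert_2^2\to\sigma(0)(m-\tau)^m\quad\text{in }L^1(\PP).
\end{equation}
Part (i) follows from \eqref{dec}, \eqref{pyth}, \eqref{main} and \eqref{IH}.

\paragraph{Fourth step}
Let $\tau=m$. We must exclude a cancellation between $T(W')$ and the term of degree $m+1$. The projection $\Pi_{2m+3}$ annihilates $\cS$ and $T(W')$, whose degrees are at most $2m+1$. The terms of \eqref{cond} lie in mutually orthogonal subspaces, each stable under this projection. Hence
\begin{equation}\label{chaos}
\sqrt{R_n(h,k)}\ge\Big(\sum_{k/2\le j<k}\nP{\Pi_{2m+2}\gamma_j}^2\Big)^{1/2}-\nP{r_n}.
\end{equation}

Let $h'=h+\lceil k/2\rceil$. By Lemma \ref{reach}, $Q_{h'}W_m(\beta^\circ)$ is negligible. The rest of $W^\circ$ equals $W_{m+1}(U^\circ)$ up to an element of $\cW(\eta s^{m+1})$.

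Now work on the product of the probability space and the circle. By \eqref{IH}, $Q[B_k\rho_0^m]$ is $o(s^m)$ in $L^2$. The function $\rho_0$ is $O(s)$ in every $L^q$ with $q<\infty$, with moments bounded uniformly in $\lambda$. By the theorem of M.~Riesz, $Q[B_k\rho_0^m]$ is then $O(s^m)$ in $L^q$ for $2<q<1/d$. Interpolation and H\"older's inequality show that $\rho_0Q[B_k\rho_0^m]$ is $o(s^{m+1})$ in $L^2$.

With \eqref{HW}, we may therefore replace $\gamma_j$ in \eqref{chaos} by the coefficient of $z^{h+j}$ in $B_k\rho_0^{m+1}$, at a cost $o(\sqrt V+s^{m+1})$. By Lemma \ref{energy}, the resulting sum is equivalent to $\sigma(0)2^{-m-1}s^{2m+2}$. This proves the first inequality of (ii).
\end{proof}

We can now minimise over all orders. Define the critical exponents
\[
a^\ast_p=\frac{p}{p+1-2d},\qquad p=0,1,2,\dots
\]
They increase from $0$ to $1$.

\begin{thm}\label{th3}
Suppose that $\log h/\log n\to a\in(a^\ast_p,a^\ast_{p+1})$ for an integer $p\ge0$, and that $h=o(K_n)$. Then
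\[
\min_{1\le k\le K_n}\frac{R_n(h,k)}{V(h)}\longrightarrow\Psi(p).
\]
Every sequence of orders that attains this limit satisfies $h/k\to p$. If instead $\limsup h/k<p$, then $R_n(h,k)/V(h)\to\infty$.
\end{thm}

\begin{proof}
By \eqref{V}, $(h/n)^j/V=n^{a(j+1-2d)-j+o(1)}$. This tends to infinity for $1\le j\le p$, and to zero for $j>p$, at a polynomial rate in both cases. Take any sequence of orders. Passing to a subsequence, assume that $h/k\to\tau\in[0,\infty]$. Theorem \ref{th2} gives three conclusions.
\begin{itemize}
\item If $\tau<p$, then $R_n/V\to\infty$.
\item If $p\le\tau<\infty$, then $\liminf R_n/V\ge\Psi(\tau)$.
\item If $p<\tau<p+1$, then $R_n/V\to\Psi(\tau)$.
\end{itemize}
Since $\Psi$ is continuous, strictly increasing and less than $1$, it remains to show that $\liminf R_n/V\ge1$ when $\tau=\infty$.

Suppose first that $h/k\le(\log n)^2$. Lemma \ref{reach} then shows that all of $W_1(\beta),\dots,W_J(\beta)$ are negligible. So $\widehat X_{n+h}(k)-\widetilde X_{n+h}(k)\prec\eta k^{d-1/2}\prec\eta\sqrt V$, and \eqref{far} applies.

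Suppose now that $h/k>(\log n)^2$. On the event $\Vert\rho_\beta\Vert_\infty\le1/2$, the polynomial $\widehat A$ has no zero in the closed unit disc, and $|\widehat A|\asymp(|\lambda|+1/k)^d$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[0,1]$. For $0\le t\le1$, the difference $\widehat A(e^{t/k}z)-\widehat A(z)$ is the convolution of $\widehat A$ with the kernel whose Fourier coefficients are $(e^{tj/k}-1)\chi(j/k)$. Two summations by parts bound this kernel by $Ct\Delta^2/k$. The difference is therefore at most $Ct(|\lambda|+1/k)^d$.

Thus $|1/\widehat A|\le Ck^d$ on the disc $|z|\le e^{c/k}$. The $j$th coefficient of $1/\widehat A$ is then $O(k^de^{-cj/k})$. By \eqref{exact}, $\widehat X_{n+h}(k)\prec n^{-2}$, and so $R_n\sim V$.
\end{proof}

\paragraph{Remark}
For $d=1/4$ the critical horizons are $n^{2/3},n^{4/5},n^{6/7},\dots$ Below the first one, all the predictable variance can be recovered. Between the following ones, the best orders are $h,h/2,h/3,\dots$ and the recovered fractions are $1-\Psi(1)>1-\Psi(2)>\dots>0$. The optimum is very asymmetric. An order one per cent too small loses little. An order one per cent too large is eventually worse than forecasting zero. We do not determine the limit at the critical exponents themselves.

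\section{Central limit theorem}\label{sclt}

The central limit theorem of \cite{G} concerns $h=1$, in a range where the finite order dominates the error. The following one holds whichever term dominates.

\begin{thm}\label{th4}
Let $n\to\infty$, $h\to\infty$, $k\le K_n$ and $h/k\to\tau\in(m-1,m)$ for an integer $m\ge1$. Then
\[
\frac{\widetilde X_{n+h}-\widehat X_{n+h}(k)}{\big[\Psi(\tau)V(h)+\sigma(0)((mk-h)/n)^m\big]^{1/2}}\Longrightarrow\mathcal N(0,1).
\]
\end{thm}

\begin{proof}
Let $L$ be the expression in brackets. We have $\E\widetilde X_{n+h}(k)^2=O(V)$ and $V(h+M)=o(V)$. So \eqref{past} gives $\sum_{j\ge M}c_j^2=o(V)$. By \eqref{dec} and \eqref{cond}, the numerator equals
\[
\sum_{j<M}(c_j-\gamma_j)\e_{n-j}+o_\PP(\sqrt L).
\]
Given $\cF_{n-M}$, this sum is centred Gaussian. Its conditional variance is $L(1+o_\PP(1))$, by Theorem \ref{th1}, \eqref{cross}, \eqref{main} and \eqref{IH}.
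\end{proof}

\paragraph{Remark}
Theorem \ref{th4} also holds for the untruncated forecast, since the truncation acts with vanishing probability.

\section{Appendix}

\subsection{Preliminary lemmas}

Estimates of the following kind are familiar for orthogonal polynomials on the circle. We derive them from H.2 by the phase recursion of \cite{S}.

\begin{lm}\label{pol}
The following hold, with constants independent of $k,r\ge1$ and $\lambda\ne0$.
\begin{itemize}
\item[(i)] $|B|\asymp|\lambda|^{-d}$, $|A_k|\asymp(|\lambda|+1/k)^d$ and $|H_k-1|\le C\min\{(k|\lambda|)^{-d},(k|\lambda|)^{-1}\}$. Consequently
\[
\Vert H_k-1\Vert_2\le Ck^{-1/2},\quad\Vert B-B_k\Vert_2\le Ck^{d-1/2},\quad\Vert B-B_k\Vert_1\le Ck^{d-1}.
\]
\item[(ii)] $|P_rB|\le C(|\lambda|+1/r)^{-d}$ and $\Vert Q_rB\Vert_1\le Cr^{d-1}\log2r$.
\item[(iii)] For $\omega\neq0$, $k^{-d}B(e^{-i\omega/k})\to\kappa(i\omega)^{-d}$ and $k^dA_k(e^{-i\omega/k})\to\Phi(i\omega)/\kappa$.
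\end{itemize}
\end{lm}

\begin{proof}
Put $\theta_j=z^{j+1}\overline{A_j}/A_j$, which has modulus one. Levinson's recursion reads
\begin{equation}\label{lev}
A_{j+1}=A_j(1-\alpha_{j+1}\theta_j),\qquad\theta_{j+1}=z\,\frac{\theta_j-\alpha_{j+1}}{1-\alpha_{j+1}\theta_j}.
\end{equation}
The map $\theta\mapsto(\theta-\alpha)/(1-\alpha\theta)$ fixes $1$. On the circle it has Lipschitz constant $(1+|\alpha|)/(1-|\alpha|)$. By H.2, the product of these constants between the indices $i$ and $j$ is $O((j/i)^{2d})$. Since $2d<1$, we get $|\theta_j-1|\le C(j+1)|\lambda|$. Hence
\[
A_k(z)=A_k(1)e^{O(k|\lambda|)},\qquad A_k(1)=\prod_{j\le k}(1-\alpha_j)\asymp k^{-d}.
\]
On the other hand $\theta_{j+1}=z\theta_j+O(1/j)$. Summation by parts gives $(1-z)\sum_{j=k}^{k'}\theta_j/j=O(1/k)$. Therefore $A_{k'}/A_k=e^{O(1/(k|\lambda|))}$ for $k'>k$. The limit of $A_{k'}$ is $1/B$, because $\Vert H_{k'}-1\Vert_2^2=\sigma_{k'}^2-1\to0$. Taking $k=\lceil1/|\lambda|\rceil$ gives $|B|\asymp|\lambda|^{-d}$, and (i) follows.

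By H.1 and summation by parts, $|Q_rB|\le Cr^{d-1}/|\lambda|$. Also $|P_rB|\le Cr^d$. These bounds give (ii). With a Riemann sum, they give the first limit of (iii).

For fractional noise, whose quantities we mark by a prime, Hosking's formula \cite{H} can be written
\begin{equation}\label{hos}
A_k'(z)={}_2F_1(-k,-d;d-k;z)=A_k'(1)\,{}_2F_1(-k,-d;1-2d;1-z).
\end{equation}
Here $k^dA'_k(1)\to\Gamma(1-d)/\Gamma(1-2d)$. So the second limit of (iii) holds in this case, by termwise convergence.

In general $\alpha_j-\alpha_j'=O(j^{-2})$. The derivative of the map above with respect to $\alpha$ is $O(|\theta-1|)$. Thus
\[
|\theta_j-\theta_j'|\le C\sum_{i\le j}(j/i)^{2d}i^{-1}|\lambda|\le Cj^{2d}|\lambda| .
\]
By \eqref{lev}, $A_k(z)/A_k'(z)=e^{O(k^{2d}|\lambda|)}A_k(1)/A_k'(1)$. At $z=e^{-i\omega/k}$ this ratio tends to a constant which does not depend on $\omega$. Letting $\omega\to\infty$ in the bound on $H_k-1$ shows that the constant is $1/\kappa$.
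\end{proof}

\begin{lm}\label{dual}
Let $(y_j)_{j\in\mathbb Z}$ be supported on $r$ consecutive integers and have total variation $\Lambda$. For every finitely supported $(v_j)$,
\[
\Big(\sum_jy_jv_j\Big)^2\le Cr^{1-2d}\Lambda^2\,\E\Big(\sum_jv_jX_{n-j}\Big)^2 .
\]
\end{lm}

\begin{proof}
We have $|\sum y_jz^j|\le C\Lambda\min(r,1/|\lambda|)$. So $\int|\sum y_jz^j|^2|B|^{-2}\le Cr^{1-2d}\Lambda^2$. Apply Parseval's identity and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Lemma \ref{mono}}

We use signs of Taylor coefficients, in the spirit of Kaluza \cite{K}. Write $(g)_r$ for the $r$th coefficient of $g$, and $g\succeq0$ if all coefficients are nonnegative. Let $A=(1-z)^d=1-\sum_lp_lz^l$ and $p_{l,k}=-a_{l,k}$. By \eqref{hos},
\begin{equation}\label{p}
p_{l,k}=p_l\prod_{i=k-l+1}^k\frac i{i-d}\ge p_l\ge cl^{-1-d},\qquad1\le l\le k .
\end{equation}
Let $F=\sum_{r\ge0}\sigma(r)z^r=\sigma(0)\,{}_2F_1(1,d;1-d;z)$. Let $F_k$ be the same series for the AR($k$) process with spectral density $\sigma_k^2/|A_k|^2$. The series $F_k$ and $F$ agree up to degree $k$.

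Put $N_k=A_kF_k$. The Yule--Walker equations give $(N_k)_r=\sum_{r<l\le k}p_{l,k}\sigma(l-r)$ for $r\ge1$. Hence $N_k\succeq0$, and $N_k$ has degree at most $k$. In the same way $AF\succeq0$. By Euler's transformation,
\[
A^2F=\sigma(0)\,{}_2F_1(-d,1-2d;1-d;z),
\]
and all its coefficients of positive index are negative. For $1\le r\le k$, two applications of \eqref{p} give
\[
(A_{k+1}N_k)_r\le(AN_k)_r=(A_k\,AF)_r\le(A^2F)_r<0 .
\]
For $r>k$ we have $(A_{k+1}N_k)_r\le0$, since $(N_k)_r=0$. Consequently $1/(A_{k+1}N_k)\succeq0$.

From \eqref{lev} and $\sigma_{k+1}^2=\sigma_k^2(1-\alpha_{k+1}^2)$, we compute
\[
\frac{\sigma_{k+1}^2}{|A_{k+1}|^2}-\frac{\sigma_k^2}{|A_k|^2}=2\operatorname{Re}\frac{\alpha_{k+1}\sigma_k^2z^{k+1}}{A_kA_{k+1}} .
\]
This means that
\[
F_{k+1}=F_k\Big(1+\frac{\alpha_{k+1}\sigma_k^2z^{k+1}}{A_{k+1}N_k}\Big).
\]
Starting from $A_jF_j=N_j\succeq0$, we conclude that the coefficients of $A_jF_k$ are nonnegative and nondecreasing in $k\ge j$.

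The variables $x_{n,j}$, $j\ge0$, obtained by applying $\varphi_j$ to $X_n$, form an orthonormal basis of the past. This basis does not depend on $k$. Put $y_j(k)=\E\widetilde X_{n+h}(k)x_{n,j}$, which vanishes for $j\ge k$. For $j\le k$, this covariance involves only $k+1$ consecutive values. It may therefore be computed under the AR($k$) law, for which $\widetilde X_{n+h}(k)$ is the best predictor. This gives
\[
y_j(k)=(A_jF_k)_{h+j}/\sigma_j .
\]
So each $y_j(k)$ is nondecreasing in $k$. By \eqref{c}, its limit is the corresponding coordinate of $\widetilde X_{n+h}$. The first assertion follows by summing $(a+a')^2\ge a^2+a'^2$, for $a,a'\ge0$, over the coordinates.

For the second assertion we first show that $b_{r,k'}\ge ch^{d-1}$ for $r\le h$. If $r\le k'$, then $b_{r,k'}\ge b_r$ by \eqref{p}. If $r>k'$, view $b_{r,k'}$ as a sum over compositions of $r$, and split at the first part larger than $k'/4$:
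\[
b_{r,k'}\ge\sum_{i\le k'/4}b_i\sum_{k'/4<l\le3k'/4}p_l\,b_{r-i-l,k'}\ge c\min_{r'\le r-k'/4}b_{r',k'} .
\]
A bounded number of iterations proves the claim.

By \eqref{fpol}, the coefficient of $X_{n-j}$ in $\widetilde X_{n+h}(k')$ is $\sum_{i<h}b_{i,k'}p_{h+j-i,k'}$, where $p_{l,k'}=0$ for $l>k'$. For $k\le j\le(k+k')/2$ this is at least $c/h$, while $X_{n-j}$ does not occur in $\widetilde X_{n+h}(k)$. Lemma \ref{dual}, applied to the indicator of this range, gives the lower bound $ch^{2d-1}$. \qed

\subsection{Proof of Lemma \ref{energy}}

The random measure $s^{-2j}\sum_ig_i^2\delta_{i/k}$ has characteristic function
\[
\chi_n(\omega)=s^{-2j}\int(B_k\rho_0^j)(\lambda+\omega/k)\,\overline{(B_k\rho_0^j)(\lambda)} .
\]
The summands of $U^\circ$ are martingale differences. Hence
\[
\E U^\circ(\lambda)\overline{U^\circ(\mu)}=\frac{|I^\circ|}{N^2}\cK(\lambda,\mu),\qquad
\E U^\circ(\lambda)U^\circ(\mu)=\frac{|I^\circ|}{N^2}\cK(\lambda,-\mu).
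\]
Fix $\lambda\notin\pi\mathbb Z$. Near $\lambda$, $A_k$ converges uniformly to the continuous function $1/B$. By \eqref{CD},
\[
\frac1k\cK(\lambda+\omega/k,\lambda)\to\chi(\omega):=\int_0^1e^{i\omega t}\dd t .
\]
The two corresponding diagonal values of $\cK/k$ tend to $1$, as Ces\`aro means. Also $\cK=O(1)$ when its arguments stay apart.

A real linear combination of the real and imaginary parts of finitely many $U^\circ(\lambda)/s$ has the form $(kN)^{-1/2}\sum_tY_t\e_{t+1}$. Here $Y$ has spectral density at most $Ck^2w$. By \eqref{int}, this Gaussian quadratic form has operator norm $O(\eta)$. Its variance is bounded, so its cumulants of order at least three tend to zero.

Therefore $(\rho_0(\lambda+\omega/k),\rho_0(\lambda))/s$ converges, with all moments, to a circular complex Gaussian pair $(Z,Z')$. This pair has unit variances and $\E Z\overline{Z'}=\chi(\omega)$. The pairs attached to frequencies $\lambda\ne\pm\lambda'$ are asymptotically independent. By Wick's formula, $\E Z^j\overline{Z'}^{\,j}=j!\chi(\omega)^j$.

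The moments of $\rho_0(\lambda)/s$ are bounded uniformly in $\lambda$, and $|B_k(\lambda+\omega/k)B_k(\lambda)|\le C_\omega|\lambda|^{-2d}$. Dominated convergence, applied to the first two moments of $\chi_n(\omega)$, gives
\[
\chi_n(\omega)\to j!\,\chi(\omega)^j\int|B|^2=\sigma(0)\,j!\,\chi(\omega)^j\quad\text{in }L^2(\PP).
\]
By L\'evy's continuity theorem, the measures converge weakly in probability. The limit has no atom, and the total masses $\chi_n(0)$ are uniformly integrable. This proves the first assertion.

For the second, write $\rho_0(\lambda)$ as a double Wiener integral with complex symmetric kernel $f$. Then
\[
\nP{\Pi_{2j}\rho_0(\lambda)^j}^2=\sum_{\pi}\langle f^{\otimes j},\pi f^{\otimes j}\rangle ,
\]
where $\pi$ runs over the permutations of the $2j$ variables. Each term is a product of traces of powers of $ff^\ast$, so it is nonnegative. The permutations that preserve the pairs contribute $j!(\E|\rho_0(\lambda)|^2)^j\sim j!s^{2j}$. We have just shown that $\E|\rho_0(\lambda)|^{2j}\sim j!s^{2j}$ as well. So the lower chaoses have squared norm $o(s^{2j})$ for almost every $\lambda$. We multiply by $|B_k|^2$ and integrate, again by dominated convergence. \qed

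\begin{thebibliography}{99}
\bibitem{B} Bhansali, R.~J. (1996). Asymptotically efficient autoregressive model selection for multistep prediction. \emph{Ann. Inst. Statist. Math.} 48.
\bibitem{CHI} Chan, N.~H., Huang, S.-F. and Ing, C.-K. (2013). Moment bounds and mean squared prediction errors of long-memory time series. \emph{Ann. Statist.} 41.
\bibitem{EKY} Erd\H os, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14.
\bibitem{G0} Godet, F. (2007). Linear prediction of long-memory processes: asymptotic results on mean-squared errors. arXiv:0705.1927.
\bibitem{G} Godet, F. (2007). Prediction of long memory processes on same-realisation. arXiv:0712.1922.
\bibitem{H} Hosking, J.~R.~M. (1981). Fractional differencing. \emph{Biometrika} 68.
\bibitem{I} Ing, C.-K. (2004). Selecting optimal multistep predictors for autoregressive processes of unknown order. \emph{Ann. Statist.} 32.
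\bibitem{ICG} Ing, C.-K., Chiou, H.-T. and Guo, M. (2016). Estimation of inverse autocovariance matrices for long memory processes. \emph{Bernoulli} 22.
\bibitem{IW} Ing, C.-K. and Wei, C.-Z. (2003). On same-realization prediction in an infinite-order autoregressive process. \emph{J. Multivariate Anal.} 85.
\bibitem{IKP} Inoue, A., Kasahara, Y. and Pourahmadi, M. (2018). Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes. \emph{Bernoulli} 24.
\bibitem{K} Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28.
\bibitem{LR} Lewis, R. and Reinsel, G.~C. (1985). Prediction of multivariate time series by autoregressive model fitting. \emph{J. Multivariate Anal.} 16.
\bibitem{NP} Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\bibitem{P} Phillips, P.~C.~B. (1998). Impulse response and forecast error variance asymptotics in nonstationary VARs. \emph{J. Econometrics} 83.
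\bibitem{S} Simon, B. (2005). \emph{Orthogonal Polynomials on the Unit Circle}, Parts 1 and 2. American Mathematical Society.
\end{thebibliography}

\end{document}
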